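\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times,framed,float}
\usepackage[round,comma]{natbib}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\half}{\tfrac12}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\Loss}{Loss}
\DeclareMathOperator{\Cost}{Cost}
\DeclareMathOperator{\Regret}{Regret}
\DeclareMathOperator{\Switches}{Switches}
\DeclareMathOperator{\KL}{KL}

\title{Expectation bounds suffice for online learning\\ with limited switching}
\author{Claude}
\date{Autonomous unpublished manuscript}

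\begin{document}
\maketitle

\begin{abstract}
When switching is free, any algorithm for Prediction From Experts (PFE) that is good in expectation can be made good with high probability, by redrawing its action independently in each iteration. When switching is limited, this is unaffordable. The high-probability framework of Altschuler and Talwar uses the structure of Follow the Perturbed Leader instead, and they show that it fails for arbitrary algorithms. We ask whether some other conversion works for \emph{every} algorithm, and what it must cost.

We show that one does, and we determine its price. With switching cost $c$ and horizon $T$, any algorithm making $o(T/c)$ switches in expectation can be converted into one whose cost, on every loss sequence and with probability $1-\delta$, exceeds the original expected cost by at most $(1+o(1))\sqrt{(c+1/2)\,T\log(1/\delta)}$. There is no dependence on the number of actions, and the leading constant is optimal for every $c$. A second conversion preserves the distribution of every action, and gives both the loss and the number of switches two-sided sub-Gaussian tails at scale $\sqrt T$. It also turns bounds on expected switching into hard budgets. A third conversion works on all time intervals at once, and only needs the original algorithm to succeed with small probability. It yields strongly adaptive small-loss regret with switching costs, with high probability.
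\end{abstract}

\section{Introduction}

In \emph{Prediction From Experts} (PFE), an algorithm picks one of $n$ actions $i_t$ in each iteration $t\in[T]$. It then sees a loss function $\ell_t:[n]\to[0,1]$ and pays $\ell_t(i_t)$. Write
\[
\Loss:=\sum_{t=1}^T\ell_t(i_t),\qquad
\Switches:=\sum_{t=1}^{T-1}\one(i_{t+1}\ne i_t),\qquad
\Regret:=\Loss-\min_i\sum_{t=1}^T\ell_t(i).
\]
Following \citet{AT}, we consider two ways of limiting switches. With a \emph{switching cost} $c\ge0$, the algorithm pays $\Cost:=\Loss+c\cdot\Switches$. With a \emph{switching budget} $S$, it must satisfy $\Switches\le S$ on every run.

\paragraph*{Concentration costs switches.}
If $c=0$, there is little difference between expectation and high probability (h.p.) guarantees. Given any algorithm $\calA$, draw $i_t$ afresh from the distribution of $\calA$'s $t$th action. By Hoeffding's inequality, the resulting loss is at most $\E\Loss(\calA)+\sqrt{\frac T2\log\frac1\delta}$ with probability $1-\delta$.

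An algorithm that rarely switches must reuse its randomness for long stretches, so one unlucky draw can be very expensive. Redrawing every $\tau$ iterations adds about $T/\tau$ switches and leaves fluctuations of order $\sqrt{T\tau}$. The best choice of $\tau$ gives an overhead of $T^{2/3}$, which swamps the $\sqrt T$ regret that one wants to preserve.

\citet{AT} avoid this with a restarting framework. Its analysis needs the regret of $\calA$ to be bounded, on each run, by its number of switches plus a well-behaved perturbation term. In their Appendix~B they show that the framework can fail if $\calA$ only has expectation guarantees. This suggests the question studied here.
\begin{quote}
\emph{Does every conversion need such structure? Or can an arbitrary algorithm with limited switching be made to attain its expected performance with high probability, and if so, at what price?}
\end{quote}
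It turns out that no structure is needed. To leading order, the price is Hoeffding's bound with $T$ replaced by $(2c+1)T$.

\paragraph*{Remark about the model.}
Adaptive adversaries force linear regret once switching is limited \citep[Appendix~A]{AT}, so the losses are fixed in advance throughout. Our guarantees compare the new algorithm to $\calA$ \emph{on the same loss sequence}. Data-dependent bounds for $\calA$, and bounds against any benchmark determined by the losses, are therefore inherited up to the stated overhead.

\subsection{Previous work}

\paragraph*{Previous work on limited switching.}
Several algorithms have $O(\sqrt{T\log n})$ regret and switches in expectation \citep{KV,GVW,DLN}. \citet{AT} convert two of them into algorithms with $\Regret+c\cdot\Switches=O(\sqrt{cT\log n\log(1/\delta)})$ with probability $1-\delta$. Each needs its own analysis, and they leave open whether Follow the Lazy Leader \citep{KV} can be converted. Stronger guarantees have since been proved in expectation. \citet{DM} obtain expected switching-cost regret $O(\sqrt{(c+1)|I|\log(nT)})$ on every interval $I$. For convex losses, \citet{SK} study budgets on the expected number of switches, and \citet{MI} obtain expected regret bounds on every interval.

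\paragraph*{Previous work on general conversions (see Table~\ref{tab}).}
The closest result is due to \citet{KKKM}. For a broad class of online problems, they use restarts to turn an expected competitive ratio $r$ into a ratio $(1+\eps)r$, with failure probability inverse polynomial in the optimal cost. The overhead is a constant fraction of the total cost, which in PFE would mean linear regret.

\paragraph*{Borrowed techniques.}
Treating online algorithms as experts, and moving between them by maximal coupling, goes back to \citet{BB}. The rule in Subsection~\ref{sec:warm} has the form of the Shrinking Dartboard \citep{GVW}, except that it redraws from a fixed distribution. Section~\ref{sec:budget} adapts the guided-walk Metropolis chain \citep{Gus,DHN}. Controlling an online sum by keeping it stationary is an idea from discrepancy theory \citep{LSS}, with recent Metropolis versions by \citet{AA} and \citet{ATi}. There, signs are chosen after the vectors are seen and may change freely. Section~\ref{sec:intervals} uses the stacked combiners of \citet{KP} and \citet{DM}, and the Fixed Share update of \citet{HW}.

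\begin{table}[H]
\centering\small
\caption{From expectation to high probability. Here $u=\log\frac1\delta$, and $\mu_I$ is the expected cost of $\calA$ on the interval $I$. Results of this paper are in bold.}
\label{tab}
\vspace{2mm}
\begin{tabular}{|l|l|l|}
\hline
Conversion & Applies to & Overhead\\ \hline
\citet{AT} & certain perturbed leaders & $O(\sqrt{cTu\log n})$\\ \hline
\citet{KKKM} & competitive algorithms & $\eps$ fraction of the cost\\ \hline
Periodic redraws & any algorithm & $O(T^{2/3})$ for fixed $c,u$\\ \hline
\textbf{Theorems~\ref{thm:main}, \ref{thm:lb}} (sharp) & any with $o(T/c)$ switches & $(1+o(1))\sqrt{(c+1/2)Tu}$\\ \hline
\textbf{Theorem~\ref{thm:two}} (two-sided) & any algorithm & $O(\sqrt{Tu})$ loss and switches\\ \hline
\textbf{Theorem~\ref{thm:int}} (all $I$) & any algorithm & $O(\sqrt{c\mu_I\log(T/\delta)}+c\log(T/\delta))$\\ \hline
\end{tabular}
\end{table}

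\subsection{Our contributions}

Section~\ref{sec:cost} answers the question for switching costs, with matching upper and lower bounds including the leading constant. Section~\ref{sec:budget} controls loss and switches separately and from both sides, without changing the distribution of any action. It needs only one fresh run of $\calA$ per iteration, and it gives a black-box reduction from hard budgets to expected ones. Section~\ref{sec:intervals} treats all intervals simultaneously. As a special case, it strengthens the bound of \citet{DM} to a small-loss bound that holds with high probability. Section~\ref{sec:limits} shows that the guarantees of Sections~\ref{sec:budget} and~\ref{sec:intervals} cannot be combined, and that full information is necessary.

\subsection{Notation}

Logarithms are natural, $\delta\in(0,\half)$, and $u:=\log\frac1\delta$. The notation $O(\cdot)$ hides universal constants, and $\|\cdot\|_\TV$ is half the $\ell_1$ norm. For an interval $I\subseteq[T]$, set $\Cost_I:=\sum_{t\in I}(\ell_t(i_t)+c\one(i_{t+1}\ne i_t))$, with the convention $i_{T+1}=i_T$.

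We view a randomized algorithm $\calA$ as drawing a \emph{seed} $\omega$ from a probability space $(\Omega,\pi)$ and then acting deterministically. Its action $a_t(\omega)$ depends only on $\omega$ and $\ell_1,\dots,\ell_{t-1}$, and $a_{T+1}:=a_T$. We write formulas for countable $\Omega$. In general, read distributions on $\Omega$ as densities with respect to $\pi$. The algorithm $\calA_0$ picks one of two actions uniformly at random and never switches.

\section{Switching-cost PFE: the exact price of high probability}\label{sec:cost}

The following two theorems answer our question.

\begin{theorem}\label{thm:main}
Let $c\ge0$ and $cu\le T/4$. For every PFE algorithm $\calA$ there is an algorithm $\calB$ such that on every loss sequence, with probability at least $1-\delta$,
\[
\Cost(\calB)\le\E\Cost(\calA)+\left(1+\sqrt{\frac{cu}{T}}+\frac{2cM}{T}\right)\sqrt{(c+\half)\,Tu},
\]
where $M:=\E\Switches(\calA)$ on that sequence. Given the distributions of $\calA$'s actions, $\calB$ takes $O(n)$ time per iteration.
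\end{theorem}

The prefactor is at most $4$ unless $cM>T$, in which case $\calA$ is worse than never switching. It is $1+o(1)$ when $cu$ and $cM$ are $o(T)$.

\begin{theorem}\label{thm:lb}
For every $\eps\in(0,1)$ there is a constant $C_\eps$ with the following property. Let $c\ge0$ and $C_\eps\le u\le T/(C_\eps(c+1))$. For every algorithm $\calB$ with two actions, there is a loss sequence on which $\E\Cost(\calA_0)=T/2$ and
\[
\Prob\left(\Cost(\calB)\ge\E\Cost(\calA_0)+(1-\eps)\sqrt{(c+\half)\,Tu}\right)>\delta .
\]
\end{theorem}

Subsection~\ref{sec:warm} shows the main idea in its simplest form. Subsection~\ref{sec:coupling} refines it into a coupling lemma, and Subsection~\ref{sec:mainproof} proves Theorem~\ref{thm:main}. For Theorem~\ref{thm:lb}, the better action follows a Markov chain whose persistence makes chasing it exactly break even. That proof is in Appendix~\ref{app:lb}.

\subsection{Warm-up: restarting with the history replayed}\label{sec:warm}

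With full information, one can compute at any time what $\calA$ would now be doing had it started from a different seed. This motivates the \emph{seed game}. In iteration $t$ the player holds a seed $\omega_t$, sees a function $x_t:\Omega\to[0,1]$ that was fixed in advance, and then picks $\omega_{t+1}$. Define its charge on an interval $I$, and the benchmark for a distribution $\rho$ on seeds, by
\[
Y_I:=\sum_{t\in I}\big(x_t(\omega_t)+\one(\omega_{t+1}\ne\omega_t)\big),\qquad
L_I(\rho):=\sum_{t\in I}\E_\rho x_t .
\]
To apply this to PFE, set $D:=c+1$ and
\[
x_t(\omega):=\tfrac1D\big(\ell_t(a_t(\omega))+c\one(a_{t+1}(\omega)\ne a_t(\omega))\big),
\]
and let $\calB$ play $a_t(\omega_t)$. Then $\calB$ switches only when its current seed switches or is replaced. Hence
\begin{equation}\label{eq:seed}
\Cost_I(\calB)\le D\,Y_I,\qquad D\,L_I(\rho)=\E_{\omega\sim\rho}\Cost_I(\calA).
\end{equation}

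\begin{proposition}\label{prop:warm}
Let $\eta>0$ and $\omega_1\sim\pi$. After iteration $t$, keep the seed with probability $e^{-\eta x_t(\omega_t)}$, and otherwise redraw it from $\pi$. Then $Y_{[T]}\le e^{2\eta}L_{[T]}(\pi)+u/\eta$ with probability at least $1-\delta$.
\end{proposition}

\begin{proof}
Let $Y'_t$ be the charge of the first $t$ iterations when every redraw is charged $1$. We claim that $\E[e^{\eta Y'_t}\one(\omega_{t+1}=\omega)]=Z_t\pi(\omega)$ for some number $Z_t$. This holds with $Z_0=1$. Suppose it holds for $t-1$. Runs that keep their seed contribute $Z_{t-1}\pi(\omega)$, because the factor $e^{\eta x_t(\omega)}$ cancels the probability of keeping. Runs that redraw contribute $Z_{t-1}e^\eta\,\E_\pi[e^{\eta x_t}-1]\,\pi(\omega)$. So the claim holds for $t$ with
\[
Z_t=Z_{t-1}\big(1+e^\eta\,\E_\pi[e^{\eta x_t}-1]\big)\le Z_{t-1}\exp\big(\eta e^{2\eta}\,\E_\pi x_t\big).
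\]
Now apply Markov's inequality to $e^{\eta Y'_T}$, whose mean is $Z_T$.
\end{proof}

This rule differs from the framework of \citet{AT} in two ways. Restarts are triggered by cost and not only by switches, and the restarted copy is replayed on the whole history. The rule applies to any online problem in which serving a request, and moving between any two configurations, each cost at most $D$. Paging and $k$-server on a bounded metric are examples. For $\eps\le1$ it gives cost at most $(1+\eps)\E\Cost(\calA)+O(Du/\eps)$.

\subsection{A coupling for moment generating functions}\label{sec:coupling}

The proof above keeps the law of the state on target \emph{after reweighting by the exponential of the cost paid so far}. The next lemma does this with less movement, and for a target that changes over time.

\begin{lemma}\label{lem:coupling}
Let $p,p'$ be distributions on a set, let $x$ be a bounded function on it, and let $\eta,c\ge0$. Let $q$ be the distribution proportional to $pe^{\eta x}$, and set
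\[
\Gamma:=1+(e^{\eta c}-1)\,\|q-p'\|_\TV .
\]
There is a Markov kernel $\kappa$ such that for all $j$,
\[
\sum_ip(i)\,\kappa(i,j)\,e^{\eta x(i)+\eta c\one(i\ne j)}\le\Gamma\,\E_p[e^{\eta x}]\,p'(j).
\]
\end{lemma}

\begin{proof}
From $i$, stay with probability $\min(1,\Gamma p'(i)/q(i))$, read as $1$ if $q(i)=0$. Otherwise move to a point drawn proportionally to $(\Gamma p'-q)_+$. The $q$-mass that moves is $m:=\sum_i(q(i)-\Gamma p'(i))_+$, and $m\le\|q-p'\|_\TV$ because $\Gamma\ge1$. Therefore
\[
\sum_j(\Gamma p'(j)-q(j))_+=m+\Gamma-1\ge e^{\eta c}m .
\]
So the $q$-mass moving to $j$, even after multiplication by $e^{\eta c}$, is at most $(\Gamma p'(j)-q(j))_+$. The $q$-mass staying at $j$ is $\min(q(j),\Gamma p'(j))$. These two bounds sum to $\Gamma p'(j)$. Multiply by $\E_p[e^{\eta x}]$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:mainproof}

Let $p_t$ be the distribution of $\calA$'s $t$th action. It is determined by $\ell_1,\dots,\ell_{t-1}$. The algorithm $\calB$ draws $i_1\sim p_1$, and moves from $i_t$ to $i_{t+1}$ using the kernel of Lemma~\ref{lem:coupling} for $(p,p',x)=(p_t,p_{t+1},\ell_t)$. Write $q_t$ and $\Gamma_t$ for the corresponding quantities. In the analysis we also let $\calB$ move after iteration $T$, which can only increase its cost. By Lemma~\ref{lem:coupling} and induction on $t$,
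\[
\E\big[e^{\eta\Cost_{[t]}(\calB)}\one(i_{t+1}=j)\big]\le p_{t+1}(j)\prod_{s\le t}\Gamma_s\,\E_{p_s}[e^{\eta\ell_s}].
\]
We bound the two kinds of factors. Hoeffding's lemma gives $\log\E_{p_t}[e^{\eta\ell_t}]\le\eta\,\E_{p_t}\ell_t+\eta^2/8$. Next, consider the path of distributions proportional to $p_te^{\lambda\ell_t}$ for $\lambda\in[0,\eta]$. Its speed in $\ell_1$ norm is the mean absolute deviation of $\ell_t$, which is at most $\half$. Thus
\begin{equation}\label{eq:quarter}
\|q_t-p_t\|_\TV\le\eta/4 .
\end{equation}
Also, $\|p_t-p_{t+1}\|_\TV$ is at most the probability that $\calA$ switches after iteration $t$. Summing over $j$ and using these bounds gives
\[
\log\E e^{\eta\Cost(\calB)}\le\eta\,\E\Loss(\calA)+\frac{\eta^2T}{8}+(e^{\eta c}-1)\Big(M+\frac{\eta T}{4}\Big).
\]
Take $\eta:=\sqrt{8u/((2c+1)T)}$. Then $\eta c\le2\sqrt{cu/T}\le1$, so $e^{\eta c}-1\le\eta c+\eta^2c^2$. By Markov's inequality, with probability at least $1-\delta$,
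\[
\Cost(\calB)\le\E\Cost(\calA)+\left[\frac{(2c+1)\eta T}{8}+\frac u\eta\right]+\frac{\eta^2c^2T}{4}+\eta c^2M .
\]
The bracket equals $\sqrt{(c+\half)Tu}$. The last two terms are at most $\sqrt{cu/T}\cdot\sqrt{cTu}$ and $(2cM/T)\sqrt{cTu}$, respectively. \qed

\begin{remark}\label{rem:hedge}
\upshape
Let $\calA$ be exponential weights with rate $\lambda$, with consecutive actions maximally coupled. Its expected regret is at most $\frac{\log n}{\lambda}+\frac{\lambda T}8$, and $M\le\frac{\lambda T}4$ by the argument for~\eqref{eq:quarter}. When $c\log(n/\delta)=o(T)$, optimizing $\lambda$ and applying Theorem~\ref{thm:main} gives
\[
\Regret+c\cdot\Switches\le(1+o(1))\sqrt{(c+\half)T}\,\big(\sqrt{\log n}+\sqrt u\big)
\]
with probability $1-\delta$. So the product $\sqrt{u\log n}$ in \citet{AT} becomes a sum.
\end{remark}

\section{Switching-budget PFE: controlling loss and switches separately}\label{sec:budget}

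Theorem~\ref{thm:main} bounds one combination of loss and switches, from one side, at one confidence level. At the expense of the sharp constant, all three restrictions can be removed.

\begin{theorem}\label{thm:two}
For every PFE algorithm $\calA$ there is a single algorithm $\calB$ with the following properties on every loss sequence.
\begin{itemize}
\item \emph{Same marginals:} for each $t$, the $t$th actions of $\calA$ and $\calB$ have the same distribution.
\item \emph{Concentration:} for every $\delta$, with probability at least $1-\delta$,
\[
|\Loss(\calB)-\E\Loss(\calA)|,\ \ |\Switches(\calB)-\E\Switches(\calA)|\ \le\ 10\sqrt{T\log(17/\delta)} .
\]
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:budget}
There is a universal constant $C$ with the following property. Suppose $\E\Switches(\calA)\le M$ on every loss sequence, and let $K\ge C(\sqrt{Mu}+u)$. Then there is an algorithm $\calB$ with switching budget $M+K$ such that, on every loss sequence, $\E\Loss(\calB)\le\E\Loss(\calA)+\delta T$, and with probability at least $1-\delta$,
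\[
|\Loss(\calB)-\E\Loss(\calA)|=O\Big(\sqrt{Tu}+\frac{Tu}{K}\Big).
\]
\end{theorem}

The last bound has the optimal order when $K\ge M$; see Corollary~\ref{cor:budgetlb}. Both theorems come from one framework, run with two different potentials.

\subsection{A framework that preserves marginals}

Alongside the real player, imagine a \emph{ghost} who draws a fresh seed in every iteration and is not charged for doing so. The ghost's totals are sums of independent variables, so they concentrate. The player records how far it has drifted from the ghost in a balance $w_t\in\mathbb R^2$. When the balance moves in an unlikely direction, the player may take over the ghost's seed.

Formally, let
\[
y_t(\omega):=\big(\ell_t(a_t(\omega)),\ \one(a_{t+1}(\omega)\ne a_t(\omega))\big)\in[0,1]^2 ,
\]
which can be computed once $\ell_t$ is revealed. Fix a potential $U:\mathbb R^2\to\mathbb R$, and let $\gamma$ be the probability density proportional to $e^{-U}$.

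\begin{framed}
\noindent\textbf{Framework.} Draw $\omega_1\sim\pi$ and $w_1\sim\gamma$ independently. For $t=1,\dots,T$:
\begin{enumerate}
\item Play $a_t(\omega_t)$ and observe $\ell_t$.
\item Draw a fresh ghost seed $\omega'_t\sim\pi$, and set $\Delta_t:=y_t(\omega_t)-y_t(\omega'_t)$.
\item With probability $\min(1,\gamma(w_t+\Delta_t)/\gamma(w_t))$, \emph{accept}: $(w_{t+1},\omega_{t+1}):=(w_t+\Delta_t,\omega_t)$.\\
Otherwise \emph{reject}: $(w_{t+1},\omega_{t+1}):=(w_t,\omega'_t)$.
\end{enumerate}
\end{framed}

Let $N$ be the number of rejections, and set $h_t:=(U(w_t+\Delta_t)-U(w_t))_+$. The ghost's total $G:=\sum_ty_t(\omega'_t)$ is a sum of independent vectors in $[0,1]^2$, with mean $(\E\Loss(\calA),\E\Switches(\calA))$.

\begin{lemma}\label{lem:ghost}
For every potential, the resulting algorithm $\calB$ satisfies the following.
\begin{itemize}
\item[(i)] For each $t\le T+1$, the pair $(w_t,\omega_t)$ has law $\gamma\otimes\pi$.
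\item[(ii)] $\big\|(\Loss(\calB),\Switches(\calB))-G-(w_{T+1}-w_1)\big\|_\infty\le N$ on every run.
\item[(iii)] For every $v>0$, we have $N\le2\sum_th_t+v$ with probability at least $1-e^{-v}$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) We use induction on $t$. Fix a target $(w,\omega)$ and a second seed $\omega'$, and put $\Delta:=y_t(\omega)-y_t(\omega')$. There are two ways to reach the target using these two seeds.
\begin{itemize}
\item The state was $(w-\Delta,\omega)$, the ghost was $\omega'$, and the step was accepted. This has density $\pi(\omega)\pi(\omega')\min(\gamma(w-\Delta),\gamma(w))$.
\item The state was $(w,\omega')$, the ghost was $\omega$, and the proposed balance $w-\Delta$ was rejected. This has density $\pi(\omega)\pi(\omega')\big(\gamma(w)-\min(\gamma(w),\gamma(w-\Delta))\big)$.
\end{itemize}
The two densities add up to $\gamma(w)\pi(\omega)\pi(\omega')$. Sum over $\omega'$.

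(ii) In an accepted iteration, the loss and switch indicator of $\calB$ form the vector $y_t(\omega_t)=y_t(\omega'_t)+w_{t+1}-w_t$. In a rejected iteration $w_{t+1}=w_t$, and both this vector and $y_t(\omega'_t)$ lie in $[0,1]^2$.

(iii) Given everything before the coin of step 3, the rejection indicator $R_t$ has mean $1-e^{-h_t}\le h_t$. So $e^{R_t}$ has conditional mean at most $1+(e-1)h_t\le e^{2h_t}$. Hence $\E\exp(N-2\sum_th_t)\le1$, and Markov's inequality applies.
\end{proof}

\subsection{Gaussian potential: proof of Theorem~\ref{thm:two}}

Take $U(w):=\|w\|_2^2/(2T)$. By Lemma~\ref{lem:ghost}(i), the marginals are preserved and every coordinate of every $w_t$ has law $\mathcal N(0,T)$. Let $v:=\log(17/\delta)$. We may assume $v\le T$, since otherwise the bound is trivial.

Because $\Delta_t\in[-1,1]^2$, we have $h_t\le(\|w_t\|_1+1)/T$. So $\sum_th_t\le\bar w+1$, where $\bar w:=\frac1T\sum_{t\le T}\|w_t\|_1$. The $w_t$ are dependent, but Jensen's inequality gives, for every $\lambda>0$,
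\[
\E e^{\lambda\bar w}\le\frac1T\sum_{t=1}^T\E e^{\lambda\|w_t\|_1}\le4e^{\lambda^2T}.
\]
Hence $\bar w\le2\sqrt{Tv}$ except with probability $4e^{-v}$. With Lemma~\ref{lem:ghost}(iii), we get $N\le4\sqrt{Tv}+2+v\le6\sqrt{Tv}$ except with probability $5e^{-v}$.

Gaussian tails give $\|w_{T+1}-w_1\|_\infty\le2\sqrt{2Tv}$ except with probability $8e^{-v}$. Hoeffding's inequality gives $\|G-\E G\|_\infty\le\sqrt{Tv/2}$ except with probability $4e^{-v}$. Lemma~\ref{lem:ghost}(ii) and a union bound finish the proof. \qed

\subsection{Laplace potential: proof of Theorem~\ref{thm:budget}}

Let $v:=\log(8/\delta)=O(u)$. We may assume $M,v\le T$, since otherwise $M+K\ge T$ and Theorem~\ref{thm:two} suffices. Writing coordinates as superscripts, take
\[
U(w):=\eta|w^{(1)}|+\theta|w^{(2)}|,\qquad
\eta:=\min\Big(\sqrt{\tfrac vT},\tfrac K{8T}\Big),\qquad
\theta:=\min\Big(\sqrt{\tfrac vM},\tfrac14\Big).
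\]
We use Lemma~\ref{lem:ghost}(i) and (iii), Hoeffding's inequality and Bernstein's inequality. With probability at least $1-8e^{-v}=1-\delta$, all of the following hold:
\begin{gather*}
|w_1^{(1)}|,|w_{T+1}^{(1)}|\le v/\eta,\qquad
|w_1^{(2)}|,|w_{T+1}^{(2)}|\le v/\theta,\qquad
N\le2\textstyle\sum_th_t+v,\\
|G^{(1)}-\E\Loss(\calA)|\le\sqrt{Tv/2},\qquad
G^{(2)}\le M+\sqrt{2Mv}+v .
\end{gather*}
Assume this event. We have $h_t\le\eta+\theta|\Delta_t^{(2)}|$ and $|\Delta_t^{(2)}|\le\Delta_t^{(2)}+2y_t^{(2)}(\omega'_t)$. The accepted increments telescope, so $\sum_t\Delta_t^{(2)}\le2v/\theta+N$. Therefore
\[
N\le2\eta T+2\theta\big(2v/\theta+N+2G^{(2)}\big)+v .
\]
Since $\theta\le\frac14$, this rearranges to
\[
N\le4\eta T+8\theta G^{(2)}+10v=4\eta T+O(\sqrt{Mv}+v).
\]
Lemma~\ref{lem:ghost}(ii) now gives, for $C$ large enough,
\begin{align*}
\Switches(\calB)&\le G^{(2)}+2v/\theta+N\le M+K/2+O(\sqrt{Mv}+v)\le M+K,\\
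|\Loss(\calB)-\E\Loss(\calA)|&\le\sqrt{Tv/2}+2v/\eta+N=O(\sqrt{Tv}+Tv/K).
\end{align*}
Finally, freeze the action if a switch would ever exceed the budget. This changes nothing on the event above. Before freezing, $\calB$ has the marginals of $\calA$, so afterwards its expected loss exceeds that of $\calA$ by at most $\delta T$. \qed

\begin{remark}
\upshape
\citet[Section~5]{AT} point out that a black-box bound on expected switches does not obviously yield a hard budget. Theorem~\ref{thm:budget} with $\delta=1/T$ shows that it does. An expected $M$ switches becomes a hard budget of $M+O(\sqrt{M\log T}+\log T)$, and the expected regret grows by at most $1$.

The proofs in this section never use that the action set is finite. They apply to bounded losses on any decision set, including the convex setting of \citet{SK}. Each iteration evaluates only $a_t(\omega'_t)$, $a_{t+1}(\omega'_t)$ and $a_{t+1}(\omega_t)$. Thus Follow the Lazy Leader becomes a h.p. algorithm that makes three calls to its optimization oracle per iteration.
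\end{remark}

\section{High probability on all intervals}\label{sec:intervals}

An overhead of $\sqrt T$ says nothing about intervals shorter than $\sqrt T$. The next conversion adapts to every interval. It also competes with the lucky runs of $\calA$, and not only with its average run.

\begin{theorem}\label{thm:int}
Let $c\ge1$. For every PFE algorithm $\calA$ there is a single algorithm $\calB$ such that, for every loss sequence and every $\delta$, the following holds with probability at least $1-\delta$. For all intervals $I\subseteq[T]$ and all distributions $\rho$ on seeds,
\[
\Cost_I(\calB)\le\mu+O\big(\sqrt{c\mu\Lambda}+c\Lambda\big),\qquad
\mu:=\E_{\omega\sim\rho}\Cost_I(\calA),\quad
\Lambda:=\KL(\rho\|\pi)+\log\tfrac T\delta .
\]
\end{theorem}

Taking $\rho=\pi$ compares $\calB$ to the expected cost of $\calA$. If instead $\Prob(\Cost_I(\calA)\le\mu)\ge\eps$, then conditioning $\pi$ on this event gives the same bound with $\Lambda=\log\frac T{\eps\delta}$. So success probability $\eps$ is amplified to $1-\delta$ at a lower-order additive cost.

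The construction keeps weights on all seeds, so it is efficient only when $\Omega$ is small. An important case is the algorithm that plays a uniformly random fixed action, for which $\Omega=[n]$.

\begin{corollary}
For $c\ge1$ there is a PFE algorithm, using $O(n\log T)$ time per iteration, such that for every loss sequence and every $\delta$, with probability at least $1-\delta$, all intervals $I$ satisfy
\[
\Cost_I\le L_I^*+O\Big(\sqrt{cL_I^*\log\tfrac{nT}\delta}+c\log\tfrac{nT}\delta\Big),\qquad
L_I^*:=\min_i\sum_{t\in I}\ell_t(i).
\]
\end{corollary}

\paragraph*{Proof sketch.}
We stack players of the seed game with geometrically spaced rates $\eta$. Each may either hold a seed of its own or copy the next slower player. A fast player must be able to copy a slower one for a long time at almost no cost. We arrange this by putting a small surcharge on its own seeds only, and showing that the surcharge pays for all of its movement and fluctuation.

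There is one further issue. Lemma~\ref{lem:coupling} does not preserve marginals, so the state may have the wrong law when an interval begins. We fix this by mixing the player's true law into its weights.

\subsection{One level of the stack}

\begin{lemma}\label{lem:level}
Let $0<\eta\le\frac1{80}$ and $b:=\log(3e(T+1))$. Consider the seed game together with a fixed default sequence $(\omega_t^\star)$, where $\omega_t^\star$ is revealed before the player picks $\omega_t$. Let $Y_I^\star$ denote the default's charge. There is a player such that, for each interval $I$ and each $v>0$, with probability at least $1-e^{-v}$ both of the following hold:
\begin{align}
Y_I&\le Y_I^\star+(2b+v)/\eta,\label{eq:default}\\
Y_I&\le(1+160\eta)L_I(\rho)+\big(3b+v+2\KL(\rho\|\pi)\big)/\eta\quad\text{for all }\rho.\label{eq:rho}
\end{align}
\end{lemma}

\begin{proof}
\textbf{The player.} The player has a state $z_t\in\Omega\cup\{\star\}$. It holds the seed $z_t$, or $\omega_t^\star$ if $z_t=\star$. Extend $x_t$ by
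\[
x_t(\star):=x_t(\omega_t^\star)+\one(\omega_{t+1}^\star\ne\omega_t^\star)\in[0,2].
\]
The player's charge in iteration $t$ is then at most $x_t(z_t)+\one(z_{t+1}\ne z_t)$.

Let $\alpha:=\frac1{T+1}$, and let $\one_\star$ be the point mass at $\star$. Start from $z_1:=\star$ and the weights $p_1:=\half(\one_\star+\pi)$. After iteration $t$, define
\begin{gather*}
\bar x_t:=\E_{p_t}x_t,\qquad r_t:=x_t-\bar x_t,\qquad g_t(z):=r_t(z)+40\eta\,|r_t(z)|\,\one(z\ne\star),\\
W_t:=\E_{p_t}e^{-\eta g_t},\qquad \tilde p_{t+1}:=p_te^{-\eta g_t}/W_t .
\end{gather*}
Move from $z_t$ to $z_{t+1}$ using the kernel of Lemma~\ref{lem:coupling} for $(p,p',x,c)=(p_t,\tilde p_{t+1},x_t,1)$, and write $q_t,\Gamma_t$ for the corresponding quantities. Let $\nu_t$ be the law of $z_t$, which the player can compute from its kernels. Finally, set
\[
p_{t+1}:=(1-\alpha)\tilde p_{t+1}+\tfrac\alpha3(\one_\star+\pi+\nu_{t+1}).
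\]
The weights and kernels are deterministic. For every $t$, the weights $p_t$ dominate each of $\frac\alpha3\one_\star$, $\frac\alpha3\pi$ and $\frac\alpha3\nu_t$. Note also that $\frac3\alpha(1-\alpha)^{-T}\le e^b$.

\medskip\noindent
\textbf{Step 1: the surcharge pays for the coupling.} We claim that
\begin{equation}\label{eq:key}
W_t\le1\qquad\text{and}\qquad\Gamma_t\,\E_{p_t}[e^{\eta r_t}]\,W_t\le1 .
\end{equation}
Drop the index $t$, take expectations under $p_t$, and let $\sigma:=\E|r|$. Since $\E r=0$, the single point $\star$ contributes at most half of $\sigma$. Hence $\E g\ge20\eta\sigma$. Moreover $|g|\le\frac32|r|$ and $r^2\le2|r|$. The bound $e^a\le1+a+a^2$ for $|a|\le1$ gives
\[
\E e^{\eta r}\le1+2\eta^2\sigma,\qquad W\le1-20\eta^2\sigma+\tfrac92\eta^2\sigma .
\]
Reweighting a distribution by a positive function $f$ moves it in total variation by
\[
\half\E\big|f/\E f-1\big|\le\half\big(|1-\E f|+\E|f-1|\big)\le\E|f-1|.
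\]
Apply this with $f=e^{\eta r}$ and $f=e^{-\eta g}$, using $|e^a-1|\le2|a|$ for $|a|\le1$. We get $\|q_t-\tilde p_{t+1}\|_\TV\le2\eta\sigma+3\eta\sigma$, and so $\Gamma\le1+10\eta^2\sigma$. Since $10+2+\frac92<20$, the claim follows.

\medskip\noindent
\textbf{Step 2: the charge rarely exceeds a deterministic quantity.} Let $t_0$ be the first iteration of $I$, and set
\[
f_t:=\bar x_t-\tfrac1\eta\log W_t\ge\bar x_t,\qquad F_I:=\sum_{t\in I}f_t .
\]
For $t\ge t_0$ consider the measure $m_t(z):=\E[e^{\eta Y_{[t_0,t-1]}}\one(z_t=z)]$. Initially $m_{t_0}=\nu_{t_0}\le\frac3\alpha p_{t_0}$. If $m_t\le Ap_t$ for a number $A$, then Lemma~\ref{lem:coupling} and~\eqref{eq:key} give
\[
m_{t+1}\le Ae^{\eta f_t}\,\tilde p_{t+1}\le Ae^{\eta f_t}(1-\alpha)^{-1}p_{t+1}.
\]
By induction, $\E e^{\eta Y_I}\le e^{b+\eta F_I}$. So with probability at least $1-e^{-v}$,
\begin{equation}\label{eq:YF}
Y_I\le F_I+(b+v)/\eta .
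\end{equation}

\noindent
\textbf{Step 3: bounding $F_I$.} Put $\hat x_t:=g_t+\bar x_t$, so that $p_{t+1}\ge(1-\alpha)p_te^{\eta(f_t-\hat x_t)}$. Iterate this over $I$ and sum over states to get
\[
1\ge(1-\alpha)^Te^{\eta F_I}\,\E_{p_{t_0}}\exp\Big(-\eta\sum_{t\in I}\hat x_t\Big).
\]
First use $p_{t_0}\ge\frac\alpha3\one_\star$. Since $\hat x_t(\star)=x_t(\star)$, we get $F_I\le Y_I^\star+b/\eta$. With~\eqref{eq:YF}, this proves~\eqref{eq:default}.

Next use $p_{t_0}\ge\frac\alpha3\pi$ and the variational inequality $-\log\E_\pi e^{-X}\le\E_\rho X+\KL(\rho\|\pi)$. Since $|r_t|\le x_t+\bar x_t\le x_t+f_t$, we get
\[
F_I\le L_I(\rho)+40\eta\big(L_I(\rho)+F_I\big)+\big(b+\KL(\rho\|\pi)\big)/\eta .
\]
As $40\eta\le\half$, this implies $F_I\le(1+160\eta)L_I(\rho)+2(b+\KL(\rho\|\pi))/\eta$. With~\eqref{eq:YF}, this proves~\eqref{eq:rho}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:int}}

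Let $J:=\lceil\log_2T\rceil$ and $\eta_j:=2^{-j}/80$. Level $J+1$ holds one fixed seed. For $j=J,\dots,0$, level $j$ runs the player of Lemma~\ref{lem:level} with rate $\eta_j$, with independent coins, and with level $j+1$ as its default. The algorithm $\calB$ follows level $0$.

The run of level $j+1$ does not depend on the coins of level $j$, so the lemma applies conditionally on that run. Take $v:=\log((J+1)T^2/\delta)$. By a union bound, with probability at least $1-\delta$, inequalities~\eqref{eq:default} and~\eqref{eq:rho} hold at every level and on every interval.

Fix $I$, $\rho$ and $j$. Apply~\eqref{eq:default} at levels $0,\dots,j-1$ and~\eqref{eq:rho} at level $j$. Since $\sum_{i<j}1/\eta_i\le1/\eta_j$, the charge of level $0$ satisfies
\[
Y_I\le L_I(\rho)+160\eta_jL_I(\rho)+\frac{5b+2v+2\KL(\rho\|\pi)}{\eta_j}.
\]
The numerator is $O(\Lambda)$. Choose the largest $\eta_j$ with $\eta_j^2L_I(\rho)\le\Lambda$, which exists because $L_I(\rho)\le T$. Then $1/\eta_j\le\max(80,2\sqrt{L_I(\rho)/\Lambda})$. Hence $Y_I\le L_I(\rho)+O(\sqrt{L_I(\rho)\Lambda}+\Lambda)$. Multiply by $D=c+1\le2c$ and use~\eqref{eq:seed}. \qed

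\section{Limits of black-box conversion}\label{sec:limits}

Theorem~\ref{thm:two} preserves marginals, and Theorem~\ref{thm:int} adapts to intervals. No conversion does both, even with a much weaker dependence on $|I|$.

\begin{proposition}
Let $c=1$, fix $\beta\in(0,1)$ and $k>0$, and let $T$ be large. No algorithm $\calB$ with the marginals of $\calA_0$ guarantees, with probability $1-1/T$, that $\Cost_I(\calB)\le\E\Cost_I(\calA_0)+|I|^\beta\log^kT$ for all intervals $I$.
\end{proposition}

\begin{proof}
Let $\ell_t=(1,0)$ for all $t$, so that $\E\Loss(\calB)=T/2$. The guarantee for $I=[T]$ then forces $\E\Switches(\calB)\le T^\beta\log^kT+2$. By averaging, some interval $I$ of length $\lceil T^{(1-\beta)/2}\rceil$ contains $o(1)$ switches in expectation. With probability $\half-o(1)$, the algorithm plays the bad action throughout $I$. It then pays at least $|I|/2$ more than $\E\Cost_I(\calA_0)$, which violates the guarantee.
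\end{proof}

All of our conversions replay $\calA$ on past losses. In the Multi-Armed Bandit (MAB) problem, where only $\ell_t(i_t)$ is observed, replay is impossible. Good h.p. bandit algorithms exist, but a conversion that works on each loss sequence does not, even when switches are free.

\begin{proposition}
For large $T$, there is a two-armed MAB algorithm $\calA$ such that every MAB algorithm $\calB$ satisfies $\Prob(\Loss(\calB)\ge\E\Loss(\calA)+T/5)\ge\frac13$ on some loss sequence.
\end{proposition}

\begin{proof}
Draw strings $\zeta^1,\zeta^2\in\{1,2\}^{\{2,\dots,T\}}$ and an index $k\in\{1,2\}$, uniformly and independently. Let $\ell_1(i)$ encode $\zeta^i$ in binary, and let $\ell_t(i):=\one(i\ne\zeta_t^k)$ for $t\ge2$. The algorithm $\calA$ pulls a random arm, decodes its loss, and follows the resulting string. With probability $1-o(1)$ over the losses, its expected loss is $(\frac14+o(1))T$.

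With probability $\half$, the first pull of $\calB$ is not $k$. Conditionally on this, its later losses are independent fair bits, so they sum to $(\half+o(1))T$ with probability $1-o(1)$. Averaging over the losses gives the required sequence.
\end{proof}

\section{Conclusions}

With full information and an oblivious adversary, it is enough to analyze a limited-switching algorithm in expectation. High probability can be added afterwards, at an overhead of order $\sqrt{T\log(1/\delta)}$ for fixed $c$, and we found the exact leading constant for every $c$.

Several questions remain. We do not know the sharp constant for hard budgets, or for algorithms that spend a constant fraction of $T$ on switching. It would also be useful to have a version of Theorem~\ref{thm:int} for $\rho=\pi$ that, like Theorem~\ref{thm:two}, needs only a few runs of $\calA$ per iteration.

\begin{thebibliography}{99}\small

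\bibitem[Aden-Ali(2026)]{AA} I.~Aden-Ali. Optimal online discrepancy minimization in linear time. arXiv:2607.04388, 2026.

\bibitem[Altschuler and Talwar(2018)]{AT} J.~Altschuler and K.~Talwar. Online learning over a finite action set with limited switching. \emph{COLT}, 2018. arXiv:1803.01548.

\bibitem[Altschuler and Tikhomirov(2026)]{ATi} D.~J. Altschuler and K.~Tikhomirov. Online Beck--Fiala down to logarithmic sparsity. arXiv:2607.14238, 2026.

\bibitem[Blum and Burch(2000)]{BB} A.~Blum and C.~Burch. On-line learning and the metrical task system problem. \emph{Machine Learning}, 39, 2000.

\bibitem[Daniely and Mansour(2019)]{DM} A.~Daniely and Y.~Mansour. Competitive ratio versus regret minimization: achieving the best of both worlds. \emph{ALT}, 2019. arXiv:1904.03602.

\bibitem[Devroye et~al.(2015)]{DLN} L.~Devroye, G.~Lugosi, and G.~Neu. Random-walk perturbations for online combinatorial optimization. \emph{IEEE Transactions on Information Theory}, 61, 2015.

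\bibitem[Diaconis et~al.(2000)]{DHN} P.~Diaconis, S.~Holmes, and R.~M. Neal. Analysis of a nonreversible Markov chain sampler. \emph{Annals of Applied Probability}, 10, 2000.

\bibitem[Geulen et~al.(2010)]{GVW} S.~Geulen, B.~V\"ocking, and M.~Winkler. Regret minimization for online buffering problems using the weighted majority algorithm. \emph{COLT}, 2010.

\bibitem[Gustafson(1998)]{Gus} P.~Gustafson. A guided walk Metropolis algorithm. \emph{Statistics and Computing}, 8, 1998.

\bibitem[Herbster and Warmuth(1998)]{HW} M.~Herbster and M.~K. Warmuth. Tracking the best expert. \emph{Machine Learning}, 32, 1998.

\bibitem[Kalai and Vempala(2005)]{KV} A.~Kalai and S.~Vempala. Efficient algorithms for online decision problems. \emph{Journal of Computer and System Sciences}, 71, 2005.

\bibitem[Kapralov and Panigrahy(2011)]{KP} M.~Kapralov and R.~Panigrahy. Prediction strategies without loss. \emph{NIPS}, 2011.

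\bibitem[Komm et~al.(2022)]{KKKM} D.~Komm, R.~Kr\'alovi\v{c}, R.~Kr\'alovi\v{c}, and T.~M\"omke. Randomized online computation with high probability guarantees. \emph{Algorithmica}, 84, 2022. arXiv:1302.2805.

\bibitem[Liu et~al.(2022)]{LSS} Y.~P. Liu, A.~Sah, and M.~Sawhney. A Gaussian fixed point random walk. \emph{ITCS}, 2022. arXiv:2104.07009.

\bibitem[Mhaisen and Iosifidis(2026)]{MI} N.~Mhaisen and G.~Iosifidis. Dynamic regret in online convex optimization with indicator switching costs. arXiv:2609.30556, 2026.

\bibitem[Sherman and Koren(2021)]{SK} U.~Sherman and T.~Koren. Lazy OCO: online convex optimization on a switching budget. \emph{COLT}, 2021. arXiv:2102.03803.

\end{thebibliography}

\appendix

\section{Lower bounds on the price of high probability}\label{app:lb}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Label the actions $\pm1$. Let $\xi_1$ be a uniform sign, and let the products $\xi_t\xi_{t+1}$ be independent signs of mean $\varrho:=c/(c+1)$. Set $\ell_t(i):=(1+i\xi_t)/2$. The two losses always sum to $1$, so $\E\Cost(\calA_0)=T/2$ on every such sequence. By averaging, it suffices to prove the bound with the probability taken also over $\xi$.

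\medskip\noindent
\textbf{Step 1: the cost dominates a martingale.} Let $\calF_t$ be generated by $\xi_1,\dots,\xi_t$ and the seed of $\calB$, so that $i_{t+1}$ is $\calF_t$-measurable. For $t<T$ define
\[
d_t:=\tfrac{c+1}{2}\,i_{t+1}(\xi_{t+1}-\varrho\xi_t),\qquad X:=\sum_{t<T}d_t,\qquad B:=c+\half .
\]
Whatever $\calB$ does,
\[
\E[d_t\mid\calF_t]=0,\qquad
\E[d_t^2\mid\calF_t]=\tfrac{(c+1)^2}{4}(1-\varrho^2)=\tfrac B2,\qquad
|d_t|\le B .
\]
Write $\phi_t:=i_t\xi_t$, so that $\ell_t(i_t)=\half+\half\phi_t$. Since $i_{t+1}\xi_t\ge\phi_t-2\cdot\one(i_{t+1}\ne i_t)$,
\[
d_t=\tfrac{c+1}2\phi_{t+1}-\tfrac c2\,i_{t+1}\xi_t
\le\half\phi_{t+1}+c\one(i_{t+1}\ne i_t)+\tfrac c2(\phi_{t+1}-\phi_t).
\]
Summing over $t<T$ gives
\begin{equation}\label{eq:mart}
\Cost(\calB)\ge T/2+X-B .
\end{equation}

\noindent
\textbf{Step 2: the upper tail of $X$ is nearly Gaussian.} We use Cram\'er's change of measure. Let $V:=(T-1)B/2$ and $\lambda:=(1-\eps/2)\sqrt{2u/V}$. Below, $\tau$ denotes a positive quantity of size $O(C_\eps^{-1/2})$, which may change from line to line. The hypothesis on $u$ implies $\lambda B\le\tau$ and $\sqrt V\le\tau\lambda V$.

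Put $\psi_t:=\log\E[e^{\lambda d_t}\mid\calF_t]$, and define a probability measure $\mathbb Q$ by $d\mathbb Q/d\Prob:=\exp(\lambda X-\sum_t\psi_t)$. Since $|\lambda d_t|\le\tau$, Taylor expansion gives, for $C_\eps$ large,
\[
\psi_t\ge(1-\tau)\frac{\lambda^2B}{4},\qquad
\Big|\E_{\mathbb Q}[d_t\mid\calF_t]-\frac{\lambda B}2\Big|\le\tau\frac{\lambda B}2,\qquad
\E_{\mathbb Q}[d_t^2\mid\calF_t]\le B .
\]
Under $\mathbb Q$, the martingale $\sum_t(d_t-\E_{\mathbb Q}[d_t\mid\calF_t])$ has variance at most $2V$. By Chebyshev's inequality, it is at most $2\sqrt V$ in absolute value with $\mathbb Q$-probability at least $\half$. On that event $|X-\lambda V|\le\tau\lambda V$, and hence $\log(d\mathbb Q/d\Prob)\le(1+\tau)\lambda^2V/2$. It follows that
\[
\Prob\big(X\ge(1-\tau)\lambda V\big)\ge\half\exp\big(-(1+\tau)(1-\eps/2)^2u\big)>e^{-u},
\]
where the last step holds for $C_\eps$ large because $u\ge C_\eps$.

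Finally, $\lambda V=(1-\eps/2)\sqrt{B(T-1)u}$ and $B\le\tau\sqrt{BTu}$. So $(1-\tau)\lambda V-B\ge(1-\eps)\sqrt{BTu}$ for $C_\eps$ large, and~\eqref{eq:mart} completes the proof.
\end{proof}

\begin{corollary}\label{cor:budgetlb}
There is a universal constant $C$ with the following property. Let $S\le T$ and $C\le u\le S/C$. For every two-action algorithm $\calB$ with switching budget $S$, there is a loss sequence on which
\[
\Loss(\calB)\ge\E\Loss(\calA_0)+\Omega\big(\sqrt{Tu}+Tu/S\big)
\]
with probability greater than $\delta$.
\end{corollary}

\begin{proof}
For every $c$ we have $\Loss(\calB)\ge\Cost(\calB)-cS$. Apply Theorem~\ref{thm:lb} with $\eps=\half$. The choice $c=0$ gives an excess loss of $\half\sqrt{Tu/2}$. The choice $c=Tu/(16S^2)$ gives an excess loss of at least $\half\sqrt{cTu}-cS=Tu/(16S)$. In both cases $(c+1)u\le T/(16C^2)+T/C$, so the theorem applies for $C$ large. Take the better of the two choices.
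\end{proof}

\end{document}
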